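# On Learning With Membership Queries Alone: A Characterization by Counting Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which projection-closed classes of Boolean functions can be learned exactly with membership queries alone. They are precisely the classes of counting functions of bounded degree and bounded modulus, where a counting function tests whether a polynomial modulo $m$ lies in a set of residues. Every such class is polynomial time learnable, and every other class requires $2^n-1$ queries. The main step is a structure theorem: a function that has neither $AND_k$ nor $OR_k$ as a projection is a counting function whose degree and modulus are bounded in terms of $k$. For each learnable class we give a randomized learner whose number of queries is optimal up to a constant factor. In particular, polynomials of constant degree $d$ modulo any fixed composite, with an unknown accepting set, are properly learnable with $\Theta(n^d)$ membership queries. Finally, we show that these functions are well-quasi-ordered by projection.

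## 1 Introduction

Parity and modulo functions were among the first algebraic concepts shown to be learnable (see Helmbold, Sloan and Warmuth [HSW]). Homer and Chen [HC] learned disjunctions of linear counting functions with a prime modulus from $n+1$ equivalence queries. For a composite modulus, they found subclasses that need only one equivalence query when membership queries are available. They asked what else can be learned modulo a composite, and how far membership queries can replace equivalence queries. Bertoni, Cesa-Bianchi and Fiorino [BCF] later treated linear modulo functions with a composite modulus by equivalence queries.

Much less is known when the linear form is replaced by a polynomial of constant degree and the accepting set is arbitrary. For a prime power modulus, interpolation suffices. For a general modulus one obtains the functions computed by programs over finite nilpotent groups [BST, GT]. Chattopadhyay, Gavaldà, Hansen and Thérien [CGHT] noted that no reasonable model was known in which this class is learnable. They learned it with membership queries when each variable occurs in a constant number of monomials. For arbitrary classes, Hegedűs [H] and Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [HPRW] related the number of membership queries to teaching dimensions. Their results give neither efficient learners nor a description of the learnable functions.

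The purpose of this paper is to describe completely what can be learned without equivalence queries, for classes closed under substituting constants and literals. We prove that such a class is learnable if and only if it consists of counting functions of bounded degree and modulus. Every learnable class has a polynomial time learner that meets the information bound up to a constant factor, using either randomness or a constant number of equivalence queries. This removes the restriction of [CGHT], and the learner returns a polynomial with the original degree bound and modulus.

Barrington, Straubing and Thérien [BST] proved that counting functions of bounded degree and modulus cannot compute a large $AND$ or $OR$; see also Tardos and Barrington [TB]. Our structure theorem is the converse: $AND$ and $OR$ are the only obstructions. Its proof also gives an analogue, for the Boolean cube and every modulus, of the theorem of Blatter, Draisma and Rupniewski [BDR] that tensors over a finite field are well-quasi-ordered by linear restriction.

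The method draws on topological dynamics. Host, Kra and Maass [HKM] characterized inverse limits of nilsystems by unique completion of cubes, and Bergelson and Leibman [BL] gave a characterization by a recurrence property like our Lemma 3.1. Section 4 adapts their cubes and Ellis's enveloping semigroup (see [Au]) to flips of disjoint sets of variables. Section 5 is modelled on the inverse limit theorem for nilspaces of Antolín Camarena and Szegedy [AS]. We prove the versions that we need. Evaluating a function from its values on a small ball, as in Section 3, was done for functions of low sensitivity in [GNSTW].

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. We identify an example in $\{0,1\}^n$ with a subset of $[n]$, write $\triangle$ for symmetric difference, and put $x_S=\prod_{i\in S}x_i$. The class $CF(m,d)$ of *counting functions of modulus $m$ and degree $d$* consists of the functions

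$$f(x)=1\iff P(x)\in R,$$

where $P$ is a polynomial over $Z_m$ of degree at most $d$ and $R\subseteq Z_m$. The counting functions of [HC] have $d=1$ and reject one residue.

A *$k$-frame* is a tuple $b=(B_0;B_1,\dots,B_k)$ of finite sets whose *directions* $B_1,\dots,B_k$ are pairwise disjoint and possibly empty. It *avoids* $T$ if its directions are disjoint from $T$. For $J\subseteq[k]$, let

$$b(J)=B_0\,\triangle\,\bigcup_{i\in J}B_i .$$

The function $J\mapsto f(b(J))$ is a *projection* of $f$. Equivalently, a projection replaces each variable by a constant or a literal. A class is *closed* if it contains all projections of its members.

Our classes are nonempty, and each takes its values in one finite set, which need not be $\{0,1\}$. We write $\mathcal C_n$ for the members of $\mathcal C$ on $n$ variables, and $\gamma\circ\mathcal H$ for $\{\gamma\circ F: F\in\mathcal H\}$.

A *$k$-spike* is a function of $k\ge1$ variables that has one value at a single example and one other value everywhere else. A closed class is *spike-free* if it contains no $k$-spike for some $k$, and hence for all larger $k$. For a Boolean class this says that it contains neither $AND_k$ nor $OR_k$.

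We use Angluin's model [A]. A membership query returns the value of the target $f$ at a chosen example. An equivalence query for a hypothesis $h$ returns "yes" or an example on which $f$ and $h$ differ. The learner is given $n$ and must output a circuit equal to $f$. The class is fixed, and all constants may depend on it.

Besides Baire's category theorem, we use the following standard facts.

* **Finite unions theorem** [GRS]. For all $k,c$ there is an $r$ such that every $c$-coloring of the subsets of $[r]$ admits disjoint nonempty sets $J_1,\dots,J_k$ whose nonempty unions all have one color.
* **Ellis–Numakura lemma** [Au]. A nonempty compact Hausdorff semigroup in which every map $g\mapsto gh$ is continuous contains an idempotent.
* A finitely generated nilpotent group of finite exponent is finite, and is the direct product of its Sylow subgroups. For a finite $p$-group $G$, the ideal of the group algebra $Z_p[G]$ spanned by the elements $g-1$ is nilpotent.

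## 3 Counting Functions via Forbidden Projections

We establish two general theorems.

**Theorem A.** *For a closed class $\mathcal C$ of Boolean functions, the following are equivalent.*

1. *$\mathcal C$ is learnable in deterministic polynomial time with membership queries alone.*
2. *For some $n$, a deterministic learner identifies every member of $\mathcal C_n$ with fewer than $2^n-1$ membership queries.*
3. *For some $k$, $\mathcal C$ contains neither $AND_k$ nor $OR_k$.*
4. *$\mathcal C\subseteq CF(m,d)$ for some $m$ and $d$.*

**Theorem B.** *Let $\mathcal C$ satisfy these conditions and contain a nonconstant function. Then $L(n)=\log|\mathcal C_n|$ is either $\Theta(\log n)$ or $\Theta(n^D)$ for an integer $D\ge1$. The class is polynomial time learnable, with all hypotheses in $\mathcal C$, in each of the following ways:*

1. *deterministically, with $O(L(n))$ membership queries and $O(1)$ equivalence queries;*
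2. *with failure probability $\delta$, using $O(L(n)+\log(1/\delta))$ membership queries alone;*
3. *deterministically, with nonadaptive membership queries alone.*

*Moreover, if $\mathcal C=\gamma\circ\mathcal H$ for a closed spike-free class $\mathcal H$, every hypothesis can be given as $\gamma\circ F$, with a circuit for some $F\in\mathcal H$.*

A learner that asks $Q$ membership queries and succeeds with probability $1/2$ on every target has $|\mathcal C_n|\le2^{Q+1}$. So the second bound is optimal for constant $\delta$. We state the corollaries before turning to the proofs.

**Corollary A.1.** *In every infinite sequence $f_1,f_2,\dots$ from $CF(m,d)$, some $f_i$ is a projection of a later $f_j$. Every closed subclass of $CF(m,d)$ is defined, among all Boolean functions, by finitely many forbidden projections.*

**Corollary B.1.** *Fix $m\ge2$ and $d,k\ge1$. Consider the functions $\theta(P_1,\dots,P_k)$, where the $P_i$ are polynomials over $Z_m$ of degree at most $d$ and $\theta:Z_m^k\to\{0,1\}$ is arbitrary and unknown. They are learnable in each of the three ways, with $L(n)=\Theta(n^d)$. The learner writes its hypotheses in the same form, with the same $m,d,k$.*

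**Corollary B.2.** *Programs over a fixed finite nilpotent group, with an unknown accepting set, are learnable in each of the three ways, with programs over the same group as hypotheses.*

**Lemma 3.1.** *For every closed spike-free class $\mathcal U$ there is an $r\ge2$ such that:*

1. *for all $f,h\in\mathcal U_r$, some nonempty $J$ has $f(J)=f(\emptyset)$ and $h(J)=h(\emptyset)$;*
2. *no two members of $\mathcal U_r$ differ at exactly one example;*
3. *if $f,h\in\mathcal U_n$ differ at $X$, then they differ at a subset of $X$ of size less than $r$, which can be found with $O(\log n)$ evaluations.*

**Proof.** Suppose $\mathcal U$ has no $k$-spike. Color $J$ by $(f(J),h(J))$ and take $r$ from the finite unions theorem. The projections of $f$ and $h$ along $(\emptyset;J_1,\dots,J_k)$ are constant away from $\emptyset$. They are not spikes, so they are constant. This proves (1). For (2), move the exceptional example to $\emptyset$ by negating variables and apply (1).

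For (3), suppose $|X|\ge r$ and split $X$ into parts $X_1,\dots,X_r$ of nearly equal size. Apply (1) to the projections along $(X;X_1,\dots,X_r)$. Deleting some nonempty family of parts leaves an example where $f$ and $h$ differ. We find one in at most $2^r$ trials, and it removes at least $|X|/2r$ elements. Repeat. $\square$

**Lemma 3.2.** *The polynomials over $Z_m$ of degree at most $d$ form a closed spike-free class. If $\mathcal U$ and $\mathcal U'$ are closed and spike-free, so are $\mathcal U\cup\mathcal U'$, the class of pairs $(f,f')\in\mathcal U_n\times\mathcal U'_n$, and every image $\gamma\circ\mathcal U$.*

**Proof.** Closure is clear in every case. The alternating sum over $\{0,1\}^{d+1}$ vanishes for a polynomial of degree at most $d$, but not for a spike. The claim for unions is immediate. If a pair is a spike, so is one of its components. Finally, Lemma 3.1(1) shows that $\gamma\circ\mathcal U$ has no $r$-spike with exceptional example $\emptyset$, and hence no $r$-spike. $\square$

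**Proof of Theorem A, except $(3)\Rightarrow(4)$.** Lemma 3.2 gives $(4)\Rightarrow(3)$, and $(1)\Rightarrow(2)$ is trivial. If (3) fails, each $\mathcal C_n$ contains all $2^n$ functions with one positive example, or all their complements. An adversary can answer so that each query excludes at most one of these. Hence $(2)\Rightarrow(3)$.

Assume (3), and query all examples of size less than $r$. To evaluate $f$ at $X$, let $X_i$ consist of the first $i$ elements of $X$. Let table $i$ list $f(X_i\cup S)$ for all $S\subseteq X\setminus X_i$ with $|S|<r$. Table $0$ is known. An entry of table $i+1$ either occurs in table $i$ or equals $f(X_i\cup S)$ with $|S|=r$. In the latter case, Lemma 3.1(2) determines it from the values $f(X_i\cup S')$ with $S'\subsetneq S$, by a fixed lookup. The last table contains $f(X)$. This evaluation takes polynomial time, which proves (1). $\square$

The remaining statements are proved in Section 6.

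## 4 The Group of Flips

From now on $\mathcal H$ is closed and spike-free, $\mathcal C=\gamma\circ\mathcal H$ is Boolean, and $r$ is given by Lemma 3.1 for $\mathcal U=\mathcal H\cup\mathcal C$. One may always take $\mathcal H=\mathcal C$. We pass to infinitely many variables and show that the limits of flips of distant variables form a nilpotent group.

Let $\Gamma$ be the family of finite sets of positive integers. Let $\mathcal U_\infty$ consist of the functions on $\Gamma$ whose restriction to the subsets of $[n]$ lies in $\mathcal U$ for every $n$. Define $\mathcal H_\infty$ and $\mathcal C_\infty$ likewise. These sets are compact in the product topology. A member of $\mathcal U_n$ extends to a member of $\mathcal U_\infty$ by ignoring the further variables.

Let $\Omega$ be the compact metrizable space of pairs $y=(z,u)$, where $z$ is any set of positive integers and $u\in\mathcal U_\infty$. For $Y\in\Gamma$, define

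$$\tau_Y(z,u)=(z\triangle Y,\ u(\cdot\,\triangle Y)),\qquad pos(z,u)=z,\qquad val(z,u)=u(\emptyset).$$

A point $y$ is determined by $pos(y)$ and the values $val(\tau_Zy)$, $Z\in\Gamma$.

The maps from $\Omega$ to itself form a compact Hausdorff space under pointwise convergence. In this space, $g\mapsto gh$ is continuous for every $h$, and $h\mapsto\tau_Yh$ is continuous. Left multiplication by other maps need not be continuous.

For a $k$-frame $b$, let $\tau_b=(\tau_{b(J)})_{J\subseteq[k]}$. Let $K_{k,t}$ be the closure of $\{\tau_b: b\text{ avoids }[t]\}$, and put

$$K_k=\bigcap_tK_{k,t},\qquad N=K_0 .$$

Tuples are multiplied entry by entry. The following properties pass from frames to their limits.

* **(K1)** Every $g\in N$ commutes with every $\tau_Y$ and satisfies $pos(gy)=pos(y)\triangle\zeta(g)$, where $\zeta(g)$ does not depend on $y$. For $e\in K_k$, all entries $e_J$ lie in $N$ and have the same $\zeta$.
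* **(K2)** For $e\in K_k$ and $S\subseteq[k]$, the entries with $J\subseteq S$ form a member of $K_{|S|}$, and those with $k\in J$ form a member of $K_{k-1}$. Conversely, if $e'\in K_{|S|}$ is indexed by the subsets of $S$, then $(e'_{J\cap S})_J\in K_k$.
* **(K3)** For $e\in K_k$, $y=(z,u)$ and $Z\in\Gamma$, the function $J\mapsto val(\tau_Ze_Jy)$ is a projection of $u$.

From (K1), (K3) and Lemma 3.1(2) we obtain one more.

* **(K4)** If $e,e'\in K_r$ and $e_Jy=e'_Jy$ for all but one $J$, then this holds for every $J$.

Write $\langle g,S\rangle$ for the tuple with entry $g$ at every $J\supseteq S$ and entry $1$ elsewhere. Define

$$N_j=\{g\in N:\langle g,[j]\rangle\in K_j\}.$$

By (K2), $N=N_0\supseteq N_1\supseteq\cdots$, and $\langle g,S\rangle\in K_k$ whenever $S\subseteq[k]$ and $g\in N_{|S|}$.

**Lemma 4.1.** *Each $K_k$ is a group. The $N_j$ are closed normal subgroups of $N$, with*

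$$N_1=\{g:\zeta(g)=\emptyset\},\qquad [N_i,N_j]\subseteq N_{i+j},\qquad N_r=\{1\}.$$

*Every finite subset of $N_1$ generates a finite nilpotent group.*

**Proof.** Let $b$ avoid $[t]$, and choose $t'\ge t$ so that its directions lie in $[t']$. If $b'$ avoids $[t']$, then $\tau_b\tau_{b'}$ comes from the frame with base $B_0\triangle B'_0$ and directions $B_i\cup B'_i$, which avoids $[t]$. Taking limits first in $b'$ and then in $b$ gives $K_{k,t}K_k\subseteq K_{k,t}$. So $K_k$ is a compact monoid.

The map $\zeta$ is continuous. Hence, if $\zeta(g)=\emptyset$, then for every $t$ the element $g$ is a limit of maps $\tau_Y$ with $Y\cap[t]=\emptyset$. Thus $g\in N_1$. The converse is part of (K1). For $g\in N_1$ and $s\ge0$, multiplying $\langle g^s,\emptyset\rangle$ by all the $\langle g,\{i\}\rangle$ shows that

$$(g^{s+|J|})_{J\subseteq[r]}\in K_r. \tag{1}$$

An idempotent $g\in N$ has $\zeta(g)=\emptyset$. Comparing the cases $s=0$ and $s=1$ of (1) by (K4) gives $g=1$. So the identity is the only idempotent of $K_k$. For $e\in K_k$, the compact semigroup $K_ke$ contains an idempotent, so $e$ has a left inverse. Hence $K_k$ is a group.

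It follows that $N_j$ is a closed subgroup. Conjugation by constant tuples shows that it is normal. The commutator of $\langle g,S\rangle$ and $\langle h,S'\rangle$ is $\langle[g,h],S\cup S'\rangle$, and taking $S$ and $S'$ disjoint gives $[N_i,N_j]\subseteq N_{i+j}$. Property (K4) gives $N_r=\{1\}$. Thus $N_1$ is nilpotent.

Finally, fix $g\in N_1$, $y\in\Omega$ and $Z\in\Gamma$, and consider the sequence $val(\tau_Zg^sy)$, $s\ge0$. By (1), (K3) and Lemma 3.1(2), any $r$ consecutive terms determine both the next term and the preceding one. If $\mathcal U$ takes $q$ values, the sequence is therefore periodic with period at most $q^r$. Hence $g^{(q^r)!}=1$, and the last assertion follows. $\square$

**Lemma 4.2.** *If $e,e'\in K_k$ and $e_Jy=e'_Jy$ for all $J\ne[k]$, then $e'_{[k]}y\in N_ke_{[k]}y$.*

**Proof.** Put $h=e^{-1}e'$, so that $h_Jy=y$ for $J\neq[k]$. Go through the proper subsets $S$ of $[k]$ in order of size, making $h_S=1$ as follows. The entries at proper subsets of $S$ are already $1$, so $g=h_S$ lies in $N_{|S|}$ by (K2). Replace $h$ by $h\langle g^{-1},S\rangle$. This changes no earlier entry. It also changes none of the points $h_Jy$, because $gy=y$.

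At the end $h_{[k]}\in N_k$ and $e'_{[k]}y=e_{[k]}h_{[k]}y$. The lemma follows because $N_k$ is normal. $\square$

Let $D\ge0$ be the least integer such that $N_{D+1}$ fixes every point $(z,u)$ with $u\in\mathcal C_\infty$.

**Lemma 4.3.** *If $D\ge1$, then $|\mathcal C_n|\ge2^{\binom nD}$.*

**Proof.** Some $g\in N_D$ moves a point $y=(z,u)$ with $u\in\mathcal C_\infty$, and $g$ preserves $pos$. After replacing $y$ by some $\tau_Zy$, we have $val(gy)\ne val(y)$. For a family $\mathcal S$ of $D$-subsets of $[n]$, let $e=\prod_{S\in\mathcal S}\langle g,S\rangle\in K_n$. The function $X\mapsto val(e_Xy)$ lies in $\mathcal C_n$ by (K3), and its values on $D$-sets determine $\mathcal S$. $\square$

## 5 Finite Coordinates

Fix $u\in\mathcal C_\infty$. We show that $u$ is determined by finitely many coordinates, of which the $j$-th behaves like a polynomial of degree $j$ once the earlier ones are known.

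Let $y_0=(\emptyset,u)$ and $W=Ny_0$. For $0\le j\le D$, let $W_j$ be the space of $N_{j+1}$-orbits in $W$, with the quotient topology. Thus $W_D=W$. We use the same letter for a point and its images in these spaces.

The group $N$ acts transitively on $W_j$, and $g\mapsto gy$ is continuous for each $y$. So $W_j$ is compact, and $\Gamma y_0=\{\tau_Yy_0:Y\in\Gamma\}$ is dense in it. Two points of $W$ lie in one $N_1$-orbit exactly when they have the same $pos$.

A *coloring* is a continuous map to a finite discrete set. Since $W$ is compact and metrizable, it has only countably many clopen (closed and open) sets, and so does each $W_j$.

In Lemmas 5.1–5.4 we fix $1\le j\le D$ and assume that *clopen sets separate the points of $W_j$*. Then $W_j$ is Hausdorff and its clopen sets form a base. The assumption holds for $j=D$, and Lemma 5.3 carries it downward.

**Lemma 5.1.** *For $g\in N_j$, the rule $a_g(hy_0)=hgy_0$, $h\in N$, defines a homeomorphism of $W_j$ that commutes with $N$. We have $a_ga_{g'}=a_{gg'}=a_{g'}a_g$. Two such maps that agree at one point are equal, and their orbits are the fibers of $W_j\to W_{j-1}$.*

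**Proof.** On $W_j$ the groups $N_1$ and $N_j$ commute, since $[N_1,N_j]\subseteq N_{j+1}$. Suppose $hy_0=h'y_0$ in $W_j$. Then $h^{-1}h'$ fixes $y_0$, so it lies in $N_1$ and also fixes $gy_0$. Thus $a_g$ is well defined.

The map $h\mapsto hy_0$ is a continuous surjection from a compact space to a Hausdorff space, so it is a quotient map. Since $h\mapsto hgy_0$ is continuous, so is $a_g$.

Commutation with $N$ and the product rule follow from the definition and the first sentence of this proof. In particular $a_{g^{-1}}$ is the inverse of $a_g$. A map that commutes with a transitive group is determined by one value. The orbit of $hy_0$ is $hN_jy_0=N_jhy_0$, which is its fiber. $\square$

**Lemma 5.2.** *For every coloring $\kappa$ of $W_j$, the subgroup $V(\kappa)=\{g\in N_j:\kappa\circ a_g=\kappa\}$ is clopen and of finite index in $N_j$.*

**Proof.** By density, $g\in V(\kappa)$ if and only if $\kappa(g\tau_Yy_0)=\kappa(\tau_Yy_0)$ for all $Y\in\Gamma$. So $V(\kappa)$ is closed. Its right cosets correspond to the distinct colorings $\kappa\circ a_g$, so there are countably many. Right translations are homeomorphisms of the compact Hausdorff space $N_j$. By Baire's theorem some coset has an interior point, and by translation every coset is open. Compactness leaves only finitely many cosets. $\square$

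**Lemma 5.3.** *Clopen sets separate the points of $W_{j-1}$. For every coloring $\kappa$ of $W_j$, there are a finite abelian group $A$, a surjective homomorphism $\chi:N_j\to A$ and a coloring $\varphi:W_j\to A$ such that:*

1. *$\kappa(y)$ is determined by $\varphi(y)$ and the image of $y$ in $W_{j-1}$;*
2. *$\varphi(a_gy)=\varphi(y)+\chi(g)$ for all $g\in N_j$ and all $y$;*
3. *for $g\in N_j$, the difference $\varphi(gy)-\varphi(y)$ is constant on each $N_1$-orbit, and equals $\chi(g)$ on $N_1\Gamma y_0$.*

**Proof.** By Lemma 5.2, a clopen set has finitely many translates under the maps $a_g$, and $g\mapsto a_gy$ is continuous for each $y$. Let $V$ be a closed subgroup of $N_j$, acting through these maps. Its orbits are then closed. If $y'$ is outside the $V$-orbit of $y$, take a clopen neighborhood of $y'$ that misses this orbit. The union of its $V$-translates is clopen and still misses the orbit. Thus $V$-invariant clopen sets separate $V$-orbits. The case $V=N_j$ proves the first assertion.

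Now let $V=V(\kappa)$, which contains all commutators of $N_j$. Let $A=N_j/V$, with quotient map $\chi$. For $g\notin V$, the points $y$ and $a_gy$ lie in different $V$-orbits, by Lemma 5.1. Choose a $V$-invariant clopen set $E_g$ that contains $y$ but not $a_gy$. Intersect the sets $E_g\setminus a_g^{-1}E_g$ over representatives $g$ of the nontrivial cosets. This gives a $V$-invariant clopen neighborhood of $y$ that meets each fiber in at most one $V$-orbit.

Cover $W_j$ by finitely many such neighborhoods, and delete from each all translates of the earlier ones. The union $E$ of what remains is clopen and meets every fiber in exactly one $V$-orbit. Define $\varphi$ to be $\chi(g)$ on $a_gE$. Then (1) and (2) hold.

For (3), given $g$ and $y$, choose $g'\in N_j$ with $gy=a_{g'}y$. Both $g$ and $a_{g'}$ commute on $W_j$ with $N_1$ and with all $\tau_Y$, so they agree on $N_1\Gamma y$. There the difference equals $\chi(g')$. For $y=y_0$ we may take $g'=g$. $\square$

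For a tuple $e$ of members of $N$ indexed by the subsets of $[j+1]$, put

$$\partial\varphi(e)=\sum_J(-1)^{|J|}\varphi(e_Jy_0).$$

**Lemma 5.4.** *There are a coloring $\rho$ of $W_{j-1}$ and an integer $s$ such that:*

1. *$\kappa(y)$ is a function of $\varphi(y)$ and $\rho(y)$;*
2. *for $(j+1)$-frames $b$ that avoid $[s]$, $\partial\varphi(\tau_b)$ is a function of the tuple $(\rho(\tau_{b(J)}y_0))_J$.*

**Proof.** We first claim that $\partial\varphi(e)=\partial\varphi(e')$ whenever $e,e'\in K_{j+1}$ and the points $e_Jy_0$ and $e'_Jy_0$ have the same image in $W_{j-1}$ for every $J$.

Go through the proper subsets $S$ of $[j+1]$ in order of size. Choose $g\in N_j$ with $ge_Sy_0=e'_Sy_0$ in $W$, and replace $e$ by $\langle g,S\rangle e\in K_{j+1}$. All the points $e_Jy_0$ lie in one $N_1$-orbit, by (K1). By Lemma 5.3(3), the step therefore adds one constant to the values of $\varphi$ at all $J\supseteq S$. This leaves $\partial\varphi(e)$ unchanged. At the end $e_Jy_0=e'_Jy_0$ for all $J\ne[j+1]$, and by Lemma 4.2 the last two points coincide in $W_j$. The claim follows.

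Choose colorings $\rho_1,\rho_2,\dots$ of $W_{j-1}$, each refining the previous one, which together separate points. Suppose (2) fails for every pair $(\rho_s,s)$, and let frames $b_s,b'_s$ witness the failure. A cluster point $(e,e')$ of the sequence $(\tau_{b_s},\tau_{b'_s})$ lies in $K_{j+1}\times K_{j+1}$. By continuity, $\partial\varphi(e)\ne\partial\varphi(e')$, although no $\rho_s$ distinguishes $e_Jy_0$ from $e'_Jy_0$. This contradicts the claim.

In the same way, if (1) fails for every $\rho_s$, a cluster point of the witnessing pairs contradicts Lemma 5.3(1). Both properties persist as $s$ grows, so they hold together for large $s$. $\square$

**Theorem 5.1.** *There are finite sets $[t]=T_0\supseteq T_1\supseteq\dots\supseteq T_D$ and, for $1\le j\le D$, finite abelian groups $A_j$, surjective homomorphisms $\chi_j:N_j\to A_j$ and colorings $\varphi_j:W\to A_j$ with the following properties. Here $\varphi_0(y)=pos(y)\cap T_0$ and $\varphi_{<j}=(\varphi_0,\dots,\varphi_{j-1})$.*

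* **(a)** *$\varphi_j(z,v)$ depends only on $z\cap T_0$ and the values of $v$ on subsets of $T_0$. On $W$, $val$ is a function of $\varphi_0,\dots,\varphi_D$.*
* **(b)** *$\varphi_j$ is invariant under $N_{j+1}$, and $\varphi_j(gy)=\varphi_j(y)+\chi_j(g)$ for $g\in N_j$ and $y\in N_1\Gamma y_0$.*
* **(c)** *For $i\in T_j$, the difference $\varphi_j(\tau_{\{i\}}y)-\varphi_j(y)$ is a function of $i$ and $\varphi_{<j}(y)$.*
* **(d)** *For $(j+1)$-frames $b$ that avoid $T_j$, $\partial\varphi_j(\tau_b)$ is a function of $(\varphi_{<j}(\tau_{b(J)}y_0))_J$.*

**Proof.** Put $\kappa_D=val$. For $j=D,\dots,1$, apply Lemmas 5.3 and 5.4 to $\kappa_j$, obtaining $A_j,\chi_j,\varphi_j,\rho$ and $s$. Increase $s$ so that $T_j=[s]$ contains the sets chosen earlier. Let $\kappa_{j-1}$ record $\rho$ together with the differences $\varphi_j\circ\tau_{\{i\}}-\varphi_j$ for $i\in T_j$. These differences are invariant under every $a_g$, by Lemma 5.3(2), so $\kappa_{j-1}$ is a coloring of $W_{j-1}$.

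The map $pos$ is continuous and injective on the compact space $W_0$. Hence $\kappa_0$ depends on finitely many bits of $pos$. Each $\varphi_j$, being a coloring of the compact set $W$, depends on finitely many coordinates of $(z,v)$. Choose $T_0=[t]$ large enough for all of these and for the other $T_j$. By Lemma 5.4(1) and induction, $\kappa_j$ is a function of $\varphi_0,\dots,\varphi_j$. Properties (a)–(d) follow. $\square$

## 6 Learning From Finitely Many Schemes

Fix $F\in\mathcal H_\infty$ and apply Theorem 5.1 to $u=\gamma\circ F$. Write $T=T_0$ and $\tilde y_0=(\emptyset,F)$. For each $j\ge1$ and $a\in A_j$, choose $g_{j,a}\in N_j$ with $\chi_j(g_{j,a})=a$. By Lemma 4.1 these elements generate a finite nilpotent group $G\subseteq N_1$.

The *scheme* of $F$ consists of the following finite data:

* the sets $T_j$, the groups $A_j$ and $G$, and the elements $g_{j,a}$;
* the tables for the $\varphi_j$ provided by (a), completed arbitrarily on arguments that do not occur;
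* the values $\varphi_j(g\tau_Zy_0)$ and $val(g\tau_Z\tilde y_0)$ for $g\in G$ and $Z\subseteq T$.

A scheme can be run on any Boolean function $f$ of $n\ge t$ variables.

**Fit:**

*Stage 0.* Set $e=1\in K_n$. We store $e$ as a product of factors $\langle g,S\rangle$ with $g\in G$.

*Stage $j$, for $1\le j\le D$.* Go through the sets $S\subseteq[n]\setminus T_j$ with $|S|\le j$ in order of size, breaking ties arbitrarily. Query $f(S\triangle Z)$ for all $Z\subseteq T$. Let $\alpha$ be the entry of the table of $\varphi_j$ for $S\cap T$ and these answers. Put $a=\alpha-\varphi_j(e_S\tau_{S\cap T}y_0)$, and replace $e$ by $\langle g_{j,a},S\rangle e$.

*Output* the function $F'(X)=val(e_X\tau_{X\cap T}\tilde y_0)$.

**End of Fit.**

Fit asks $O(n^D)$ membership queries. Both its running time and the time to evaluate $F'$ are polynomial.

**Lemma 6.1.** *The output $F'$ is always a projection of $F$. If $t\le\ell\le n$ and $f$ agrees with $u$ on the subsets of $[\ell]$, then $\gamma\circ F'$ agrees with $f$ on those subsets.*

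**Proof.** Let $e\in K_n$ be the final tuple, and put $c_X=e_X\tau_{X\cap T}y_0$. The tuple $e$ is a limit of tuples $\tau_b$ with $b$ avoiding $T$. Choose such a $b$ so that, for every $X\subseteq[n]$, replacing $e_X$ by $\tau_{b(X)}$ changes neither $F'(X)$ nor any $\varphi_j(c_X)$. For each $i\in T$, add $i$ to the $i$-th direction of $b$. The resulting frame $b'$ satisfies $b'(X)=b(X)\triangle(X\cap T)$. Hence

$$F'(X)=F(b'(X)),\qquad \varphi_j(c_X)=\varphi_j(\tau_{b'(X)}y_0).$$

The first identity proves the first assertion.

For $X\subseteq[\ell]$, let $\psi_j(X)=\varphi_j(\tau_Xy_0)$ and $\psi'_j(X)=\varphi_j(c_X)$. We show that $\psi'_j(X)=\psi_j(X)$, by induction on $j$ and then on $|X|$. For $j=0$ both equal $X\cap T$, since $e_X\in N_1$. For $j\ge1$ there are three cases.

*Case 1: $X$ contains some $i\in T_j$.* Put $X'=X\setminus\{i\}$. Since $T_1\supseteq\dots\supseteq T_j$, every factor $\langle g,S\rangle$ with $i\in S$ was introduced after stage $j$, and so has $g\in N_{j+1}$. Hence $c_X\in N_{j+1}\tau_{\{i\}}c_{X'}$. By (b), (c) and induction on $j$,

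$$\psi'_j(X)-\psi'_j(X')=\psi_j(X)-\psi_j(X').$$

Induction on $|X|$ finishes this case.

*Case 2: $X\cap T_j=\emptyset$ and $|X|\le j$.* When stage $j$ treats $X$, it reads $\alpha=\psi_j(X)$, because $f$ and $u$ agree on the queries. By (b), this step makes the two values equal. Later factors of stage $j$ have entry $1$ at $X$, and factors of later stages have entries in $N_{j+1}$. So equality persists.

*Case 3: $X\cap T_j=\emptyset$ and $|X|>j$.* Choose $S\subseteq X$ of size $j+1$. The frames

$$\big(X\setminus S;\ (\{i\})_{i\in S}\big)\qquad\text{and}\qquad\big(b'(X\setminus S);\ (B'_i)_{i\in S}\big)$$

both avoid $T_j$. By (d) and induction on $j$, the functions $\psi_j$ and $\psi'_j$ have the same alternating sum over the sets between $X\setminus S$ and $X$. They agree on all these sets other than $X$, so they agree at $X$.

By (a) we conclude that $\gamma(F'(X))=u(b'(X))=u(X)=f(X)$. $\square$

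Schemes are finite objects, so the schemes of all members of $\mathcal H_\infty$ can be listed as $\Sigma_1,\Sigma_2,\dots$, possibly with repetitions. Let $t_s$ be the size of $T$ in $\Sigma_s$. Put $\ell_0=0$ and $\ell_s=\max(\ell_{s-1},t_s)+r$. The learner Learn-CF (where "CF" stands for "counting functions") keeps a list of distinct variables, initially empty.

**Learn-CF:**

*Stage $s\ge1$.* Extend the list arbitrarily to length $\max(\ell_{s-1},t_s)$. Run Fit with $\Sigma_s$, using the first $t_s$ listed variables as $1,\dots,t_s$. Ask an equivalence query for $h=\gamma\circ F'$. If the answer is "yes", stop. Otherwise, use Lemma 3.1(3) to reduce the counterexample to size less than $r$. Append its unlisted variables to the list, and extend the list to length $\ell_s$.

**End of Learn-CF.**

By Lemma 6.1, every $F'$ lies in $\mathcal H$. Thus $h\in\mathcal C$, and Lemma 3.1(3) applies.

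**Lemma 6.2.** *There is an $s^*$ such that Learn-CF stops by stage $s^*$ on every target in $\mathcal C$ with at least $\ell_{s^*}$ variables.*

**Proof.** For $F\in\mathcal H_\infty$, let $\Sigma_{s(F)}$ be its scheme. Let $O(F)$ be the open set of members of $\mathcal H_\infty$ that agree with $F$ on the subsets of $[\ell_{s(F)}]$. Finitely many of these sets cover $\mathcal H_\infty$. Let $s^*$ be the largest $s(F)$ in such a cover.

Suppose that all of the first $s^*$ stages receive counterexamples for a target $f$. Rename the variables so that the list is $1,\dots,\ell_{s^*}$. Each run of Fit remains a valid run, since ties may be broken arbitrarily. Write $f=\gamma\circ F^*$ with $F^*\in\mathcal H_n$, and extend $F^*$ to a member of $\mathcal H_\infty$. It lies in some $O(F)$ with $s=s(F)\le s^*$. By Lemma 6.1, the hypothesis of stage $s$ is correct on all subsets of $[\ell_s]$. But the reduced counterexample of that stage is such a subset, a contradiction. $\square$

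So the learner needs only finitely many schemes, and these are built into it. Targets with fewer than $\ell_{s^*}$ variables are learned by querying all examples and looking up a member of $\mathcal H_n$.

**Proof of Theorem B.** Learn-CF runs in polynomial time, with at most $s^*$ equivalence queries and $O(n^D+\log n)$ membership queries.

To remove the equivalence queries deterministically, compare $f$ and $h$ on all examples of size less than $r$. This suffices by Lemma 3.1(3). Every query of the resulting learner has bounded size, so all possible queries can be asked in advance.

To remove them at random, place each variable independently and uniformly in one of $r$ groups $B_1,\dots,B_r$, and compare $f$ and $h$ on all $2^r$ unions of groups. Suppose $f\ne h$, and fix a counterexample $X$ with $|X|<r$. Condition on the placement of the variables outside $X$, and apply Lemma 3.1(1) along the frame $(X;B_1\setminus X,\dots,B_r\setminus X)$. It gives a nonempty $J$ such that $X\cup\bigcup_{i\in J}B_i$ is a counterexample. With probability at least $r^{-r}$, all of $X$ falls into the groups indexed by $J$, and then this counterexample is tested. Thus $O(\log(2/\delta))$ repetitions simulate an equivalence query with error at most $\delta/s^*$.

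It remains to identify $L(n)$. The randomized learner and the counting bound of Section 3 give $L(n)=O(n^D+\log n)$. If $D\ge1$, Lemma 4.3 gives $L(n)=\Theta(n^D)$. If $D=0$, then $L(n)=\Theta(\log n)$, because a closed class with a nonconstant member contains every literal. $\square$

**Proof of Theorem A, $(3)\Rightarrow(4)$.** Take $\mathcal H=\mathcal C$. A function of fewer than $\ell_{s^*}$ variables is a polynomial of bounded degree modulo $2$. By Lemma 6.2, every other $f\in\mathcal C$ is, after renaming variables, an output of one of finitely many schemes. So $f(X)$ is a function of $X\cap T$ and $e_X\in G$.

Write $G$ as the product of its Sylow subgroups $G_p$. In the algebra $Z_p[G_p]$, the $p$-component of $e_X$ is an ordered product of terms

$$1+(g-1)x_S,\qquad g\in G_p,\quad |S|\le D.$$

There is a $c$ such that every product of $c$ elements of the form $g-1$ vanishes. Hence each coordinate of this component is a polynomial over $Z_p$ of degree at most $cD$. The variables in $T$ are polynomials over $Z_2$. Thus there are a fixed finite set of primes and a fixed $k$ such that every $f\in\mathcal C$ is a function of $k$ polynomials of bounded degree modulo each of these primes.

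We combine these polynomials into one. Lift those belonging to $p$ to integer polynomials $P_0,\dots,P_{k-1}$, and put

$$Q_p=\sum_{i=0}^{k-1}p^iP_i^{\,p^k}\pmod{p^k}.$$

For an integer $a$, the residue $a^{p^k}\bmod p^k$ depends only on $a\bmod p$, and is congruent to $a$ modulo $p$. So the value of $Q_p$ determines $P_0,P_1,\dots$ modulo $p$, one after another. The Chinese remainder theorem merges the $Q_p$ into one polynomial of bounded degree modulo $m=\prod_pp^k$, whose value determines $f$. $\square$

**Proof of Corollary A.1.** Take $\mathcal H=\mathcal C=CF(m,d)$. Add irrelevant variables so that $f_i$ has at least $\ell_i$ variables; this does not affect the projection order. Run $i$ stages of Learn-CF on $f_i$, continuing after any "yes" by just extending the list. Rename the variables in list order, and extend $f_i$ to $u_i\in\mathcal C_\infty$.

Pass to a subsequence that converges to some $u$, and let $\Sigma_s$ be the scheme of $u$. For large $i$, the function $u_i$ agrees with $u$ on the subsets of $[\ell_s]$. As in Lemma 6.2, stage $s$ must then have received "yes". By Lemma 6.1, $f_i$ is a projection of $u$. This projection reads finitely many values of $u$, so $f_i$ is a projection of $u_j$, and hence of $f_j$, for all large $j$ in the subsequence.

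Now let $\mathcal C'$ be a closed subclass. Call $f\notin\mathcal C'$ *minimal* if all its projections on fewer variables lie in $\mathcal C'$. A function is outside $\mathcal C'$ exactly when it has a minimal projection. A minimal $f$ on $n\ge1$ variables has the form $(1-x_n)f_0+x_nf_1$ with $f_0,f_1\in\mathcal C'$. By Lemma 3.2 and Theorem A, all such functions lie in one class $CF(m',d')$. A sequence of minimal functions with increasing numbers of variables would contradict the first assertion. So there are finitely many. $\square$

**Proof of Corollary B.1.** Let $\mathcal H$ consist of the tuples $(P_1,\dots,P_k,\theta)$, with $\theta$ as a constant last component, and let $\gamma$ apply the last component to the others. By Lemma 3.2, Theorem B applies. From a circuit for a member of $\mathcal H$, the learner reads off $\theta$ and obtains the coefficients of the $P_i$ by Möbius inversion on the sets of size at most $d$.

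Counting coefficients gives $L(n)=O(n^d)$. For distinct families $\mathcal S$ of $d$-sets, the tests $\sum_{S\in\mathcal S}x_S\ne0$ are distinct functions. Hence $L(n)=\Theta(n^d)$. $\square$

**Proof of Corollary B.2.** A program multiplies a sequence of group elements, each either constant or selected by one variable. The maps computed by programs are closed under projection, pointwise product and pointwise inverse. The group algebra argument above, together with Lemma 3.2, shows that they form a spike-free class. Apply Theorem B with the accepting set as a constant component.

It remains to turn a circuit for such a map $F'$ into a program $Q$. Begin with the empty program, and go through the sets $S$ of size less than $r$ in order of size. The map $X\mapsto Q(X\cap S)^{-1}F'(X\cap S)$ is computed by a program on fewer than $r$ variables, which can be taken from a fixed finite table. By induction it equals $1$ unless $S\subseteq X$. Appending this program to $Q$ makes $Q$ correct at $S$ and keeps it correct at the earlier sets. At the end $Q=F'$, by Lemma 3.1(3). $\square$

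## 7 Concluding Remarks

For closed classes, learnability with membership queries alone, the absence of large $AND$s and $OR$s, and representation by counting functions of bounded degree and modulus are the same property. Closure under negating variables is needed here, since monotone conjunctions are learnable with $n$ membership queries.

The learner of Section 3 is explicit once $r$ and $\mathcal C_r$ are known. The schemes of Section 6 come from compactness, and we have no bound on their size. In particular, we do not know how fast $m$ and $d$ must grow with $k$ in Theorem A.

Our learners reach the information bound by using either randomness or a constant number of equivalence queries. We leave open whether a deterministic polynomial time learner can always reach it with membership queries alone.
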